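# Nearly Tight Bit–Qubit Tradeoffs for the Two-Party Distinct Elements Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two parties hold subsets of a universe of size $m\ge 1/\epsilon^2$ and want the number of distinct elements in their union, up to a factor $1\pm\epsilon$. Classically this takes $\Omega(1/\epsilon^2)$ bits of communication. We show that a short quantum message *divides* this cost. For every $k$ we give a public-coin protocol in which Alice sends $q=O(k\log(1/\epsilon))$ qubits and Bob replies with $O(1/(k\epsilon^2)+q+\log\log m)$ classical bits. Local computation is unrestricted.

The dependence on $\epsilon$ and $q$ is optimal up to a factor $\log(1/\epsilon)$. Without prior entanglement, exchanging $c$ bits and $q$ qubits, in any order and any number of rounds, requires $(q+1)(c+q+1)=\Omega(1/\epsilon^2)$. With unlimited entanglement, sending $a$ qubits one way and $b$ the other requires $(a+1)(b+1)=\Omega(1/\epsilon^2)$. The same bounds hold for the Gap-Hamming problem. The protocol uses a squeezed state, and the lower bounds use inputs with complex correlation.

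## 1 Introduction

Let Alice hold $A\subseteq[m]$, let Bob hold $B\subseteq[m]$, and let $F_0=|A\cup B|$. A protocol $\epsilon$-approximates $F_0$ if its output is within $\epsilon F_0$ of $F_0$ with probability at least $2/3$. The problem arises when two database servers or two routers combine their counts. It is also the standard route to space lower bounds for counting distinct elements in a stream.

The main cost of the problem is its quadratic dependence on $1/\epsilon$. Indyk and Woodruff [10] showed that this dependence is necessary for one-way protocols. They reduced from estimating a Euclidean inner product, and they introduced what is now called the Gap-Hamming problem. Woodruff [20] extended their bound to all $m\ge1/\epsilon^2$. Chakrabarti and Regev [6] proved it for any number of rounds, and further proofs appear in [17, 16, 9, 8].

Quantum communication changes the exponent. Amplitude estimation [4] gives protocols that exchange $\tilde O(1/\epsilon)$ qubits in $O(1/\epsilon)$ rounds. Montanaro [14] obtained a corresponding streaming algorithm for $F_0$ and showed that its cost is optimal up to logarithmic factors. Amplitude estimation can also be parallelized [15].

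These results describe two extremes, and they leave open what happens when bits are cheap and qubits are scarce. Suppose the parties can afford only $q=1/\sqrt\epsilon$ qubits. Amplitude estimation then reaches accuracy no better than $\sqrt\epsilon$, so one might expect that $\Omega(1/\epsilon^2)$ bits are still needed. Additive tradeoffs of this kind, in terms of $c+q^2$, were proved by Wu, Yang and Yao [21] for certain composed functions when the $c$ bits are sent before the qubits.

We show that for distinct elements the tradeoff is multiplicative. With $1/\sqrt\epsilon$ qubits, $\tilde\Theta(\epsilon^{-3/2})$ bits are necessary and sufficient, apart from an additive $O(\log\log m)$. To our knowledge neither bound was known between the two extremes. The closest other results concern different problems: Arunachalam and Girish [1] trade entanglement against communication, and Yao and Zhou [23] trade the two directions of quantum communication for set disjointness.

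### 1.1 Overview of techniques and technical results

In the Gap-Hamming problem $GH(n,\epsilon)$ the inputs are $x,y\in\{\pm1\}^n$ with $|\langle x,y\rangle|\ge\epsilon n$, and the output is the sign of $\langle x,y\rangle$. Our protocol solves the more general Euclidean problem.

**Theorem 1** *Let $0<\epsilon\le1/2$ and let $k\ge1$ be an integer. Suppose Alice and Bob hold real unit vectors $x,y$ of any finite dimension and share random coins. There is a protocol in which Alice sends $q=O(k\log(1/\epsilon))$ qubits, Bob replies with $O(1/(k\epsilon^2)+q)$ classical bits, and Alice outputs $\langle x,y\rangle\pm\epsilon$ with probability at least $4/5$.*

**Theorem 2** *Let $\epsilon\le1/100$ and $n\ge1/\epsilon^2$. Suppose a protocol solves $GH(n,\epsilon)$ with error $1/3$ using $c$ bits and $q$ qubits, where any prior entanglement is counted in $q$. Then*
$$(q+1)(c+q+1)=\Omega(1/\epsilon^2).$$

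**Theorem 3** *Let $\epsilon\le1/100$ and $n\ge1/\epsilon^2$. Suppose a protocol with an arbitrary finite-dimensional entangled state solves $GH(n,\epsilon)$ with error $1/3$. If Alice sends at most $a$ bits and qubits in total, and Bob at most $b$, then*
$$(a+1)(b+1)=\Omega(1/\epsilon^2).$$

Thus there is a constant $C$ such that, for $C\log(1/\epsilon)\le q\le1/(C\epsilon)$, the number of bits needed alongside $q$ qubits lies between
$$\Omega\left(\frac1{q\epsilon^2}\right)\quad\text{and}\quad O\left(\frac{\log(1/\epsilon)}{q\epsilon^2}\right).$$
By teleportation, the same is true of purely classical communication assisted by $q$ EPR pairs. Theorem 2 contains the Chakrabarti–Regev theorem ($q=0$) and the quantum $\Omega(1/\epsilon)$ bound ($c=0$). Theorem 3 contains the one-way bound of [10, 20] ($a=0$).

We first describe the protocol. Let $g$ be a standard Gaussian vector. Bob can give Alice a sample of $g+\beta y$ with $O(\beta^2)$ bits, by naming an entry in a public list of Gaussian vectors. Alice then learns $\langle x,y\rangle$ with error $\langle x,g\rangle/\beta$. Only the component of the noise along $x$ hurts her, but Bob does not know $x$.

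Alice therefore supplies the noise herself, as a quantum state whose variance along $x$ is $O(1/k)$. This is the squeezing that Caves [5] proposed for interferometers. We take the wave function to be a polynomial of degree $2k$, so that it fits in few qubits. Bob cannot simply measure $g$ and add $\beta y$, because the sum would not be on the public list. He performs instead one measurement, depending on $y$, whose outcomes are the entries of the list. This step is an instance of Winter's measurement compression [19], and we prove the version we need.

For the lower bounds we follow [9, 8] in studying the acceptance probability $F(\rho)$ on inputs whose coordinates have correlation $\rho$. A correct protocol has $F'=\Omega(1/\epsilon)$ somewhere. The new step is to make the correlation complex. We show that
$$|F(\rho+it)|\le\exp\big(O(q+ct^2)\big).$$
Bits and qubits enter this bound differently, and the difference produces the tradeoff. Since $|F|\le1$ on $[0,1]$, a Bernstein-type inequality gives $|F'|=O(\sqrt{(q+1)(c+q+1)})$.

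## 2 Preliminaries

### 2.1 Communication Complexity

**Definition 4** *A protocol is a binary tree. At each node the parties may perform local quantum operations and exchange qubits, on a schedule determined by the node. At an internal node, a designated party then sends one classical bit, which selects a child. At a leaf, a designated party produces the output. The protocol **uses $c$ bits and $q$ qubits** if every path sends at most $c$ bits and at most $q$ qubits. An initial shared pure state of Schmidt rank at most $2^e$ is charged as $e$ qubits, except in Theorem 3, where it is free.*

A public-coin protocol is a distribution over such protocols. Local computation is unrestricted. The following is the decomposition of Yao [22] and Kremer [11], applied to one leaf at a time.

**Lemma 5** *Fix the public coins of a protocol that uses $q$ qubits. Let $P_\tau(x,y)$ be the probability of reaching the leaf $\tau$ and accepting. Then the matrix $P_\tau$ has rank at most $4^q$.*

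**Proof** Purify all local operations. Along the path to $\tau$, write the unnormalized state as $\sum_j\alpha_j(x)\otimes\beta_j(y)$. Initially there are at most $2^e$ terms. A local operation does not change the number of terms, and neither does the local projection that fixes a classical bit or the output. Sending a qubit at most doubles it. At the end there are at most $2^q$ terms, and
$$P_\tau(x,y)=\sum_{j,j'}\langle\alpha_j(x),\alpha_{j'}(x)\rangle\,\langle\beta_j(y),\beta_{j'}(y)\rangle.\qquad\blacksquare$$

### 2.2 Hypercontractivity

We write $\gamma$ for the standard Gaussian measure in any dimension. All $L_p$ norms of functions are taken with respect to probability measures.

**Theorem 6** (see [7]) *A real polynomial $f$ of degree at most $r$ satisfies $\|f\|_{L_8(\gamma)}\le7^{r/2}\|f\|_{L_2(\gamma)}$.*

For complex $z$ and a scalar- or matrix-valued function $f$ on $\{\pm1\}^\ell$, let
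$$T_zf(x)=\mathbf E_y\Big[f(y)\prod_{j=1}^\ell(1+zx_jy_j)\Big],$$
where $y$ is uniform. We use Beckner's inequality for the discrete cube.

**Theorem 7** ([2]) *Let $s$ be real with $0<|s|\le1$, let $p=1+s^2$, and let $1/p+1/p'=1$. Then $\|T_{is}f\|_{p'}\le\|f\|_p$ for every $f:\{\pm1\}^\ell\to\mathbb C$.*

### 2.3 Norms

By Auerbach's lemma, every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals also have norm one.

For a matrix $X$ with singular value decomposition $\sum_js_ju_jv_j^*$, let $\|X\|_{S_p}^p=\sum_js_j^p$. For $p>1$ this function of $X$ is differentiable. Its derivative in the direction $H$ is $p\,\mathrm{Re}\,\mathrm{Tr}(H\,J(X)^*)$, where $J(X)=\sum_js_j^{p-1}u_jv_j^*$. We also use Hölder's inequality for these norms and the Araki–Lieb–Thirring inequality (see [3]): for $X,Y\succeq0$ and $p\ge1$,
$$\mathrm{Tr}\,(YXY)^p\le\mathrm{Tr}\,(Y^pX^pY^p).$$

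The Euclidean norm of a vector $v$ is $\|v\|$.

## 3 The Protocol

Let $\mathcal V\subset L_2(\mathbb R^d,\gamma)$ be the space of real polynomials of degree at most $2k$. Its dimension is $D=\binom{d+2k}{2k}\le(d+1)^{2k}$. Fix an orthonormal basis $f_1,\dots,f_D$ of $\mathcal V$, and put $\mathbf f(g)=(f_1(g),\dots,f_D(g))^T$.

We identify $\phi\in\mathcal V$ with its coefficient vector, so that $\phi(g)=\langle\phi,\mathbf f(g)\rangle$. A unit vector $\phi$ is both a state of $\lceil\log_2D\rceil$ qubits and a description of the probability measure $\phi^2d\gamma$.

### 3.1 Alice's Message

**Lemma 8** *There is a real univariate polynomial $h$ of degree $2k$ with*
$$\int h(u)^2d\gamma(u)=1\quad\text{and}\quad\int u^2h(u)^2d\gamma(u)\le\frac3{2k+3}.$$

**Proof** Let $r=2k+2$, and let $H$ be the Hermite polynomial of degree $r$ for $\gamma$. It is even, and its roots are $\pm u_1,\dots,\pm u_{r/2}$ with $0<u_1<u_2<\cdots$. Let $h$ be $H(u)/(u^2-u_1^2)$, scaled to have norm one. Since $H$ is orthogonal to all polynomials of lower degree, $\int(u^2-u_1^2)h^2d\gamma=0$. So the second moment in question equals $u_1^2$.

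The equation $H''-uH'+rH=0$ gives
$$\prod_j\Big(1-\frac{u^2}{u_j^2}\Big)=\frac{H(u)}{H(0)}=1-\frac r2u^2+\frac{r(r-2)}{24}u^4-\cdots.$$
Hence $\sum_ju_j^{-2}=r/2$ and $\sum_ju_j^{-4}=r^2/4-r(r-2)/12=r(r+1)/6$. The second sum is at most $u_1^{-2}$ times the first. Therefore $u_1^2\le3/(r+1)$. ■

For a unit vector $v\in\mathbb R^d$, put $\phi_v(g)=h(\langle v,g\rangle)$. This is a unit vector of $\mathcal V$, and
$$\mathbf E_{g\sim\phi_v^2d\gamma}\,\langle v,g\rangle^2\le\frac3{2k+3}.\tag1$$

### 3.2 Bob's Reply

The next lemma lets Bob shift a distribution that he holds only as a quantum state, and report a sample of the result by its index in a public list.

**Lemma 9** *Let $0<\delta<1$, let $s\in\mathbb R^d$, and let $N\ge\delta^{-3}e^{3\|s\|^2/2}\,7^{4k}D^2$. Let $G_1,\dots,G_N$ be independent samples from $\gamma$. There is a measurement, determined by $s$ and the $G_j$, with outcome $I\in\{1,\dots,N,\bot\}$, that has the following properties on every unit vector $\phi\in\mathcal V$. Probabilities are over the $G_j$ and the outcome.*

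1. *$\Pr[I=\bot]\le3\delta$.*
2. *For every Borel set $Z$, $\ \Pr[I\ne\bot,\ G_I\in Z]\le\Pr_{g\sim\phi^2d\gamma}[g+s\in Z]$.*

**Proof** Let $w(G)=\exp(\langle G,s\rangle-\|s\|^2/2)$. Then $w\,d\gamma$ is the law of $g+s$ for $g\sim\gamma$. Define positive semidefinite matrices
$$M_j=\frac{w(G_j)}N\,\mathbf f(G_j-s)\,\mathbf f(G_j-s)^T,\qquad S=\sum_{j=1}^NM_j.$$
By orthonormality, $\mathbf ES=\int\mathbf f\,\mathbf f^Td\gamma=\mathrm{Id}$. By independence, the Frobenius norm of the deviation satisfies
$$\mathbf E\|S-\mathrm{Id}\|_{S_2}^2\le\frac1N\int w(G)^2\|\mathbf f(G-s)\|^4d\gamma(G)=\frac1N\int w(g+s)\|\mathbf f(g)\|^4d\gamma(g).$$
We have $\int w(g+s)^2d\gamma=e^{3\|s\|^2}$. Theorem 6 and the triangle inequality give $\|\sum_jf_j^2\|_{L_4}\le7^{2k}D$. By Cauchy–Schwarz,
$$\mathbf E\|S-\mathrm{Id}\|_{S_2}^2\le\frac{e^{3\|s\|^2/2}\,7^{4k}D^2}N\le\delta^3.$$
So with probability at least $1-\delta$ we have $(1-\delta)\mathrm{Id}\preceq S\preceq(1+\delta)\mathrm{Id}$.

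If this event fails, the outcome is $\bot$. Otherwise we measure with the operators $M_j/(1+\delta)$, together with $\mathrm{Id}-S/(1+\delta)$ for the outcome $\bot$. The last operator has norm at most $2\delta$, which proves the first property. For the second,
$$\Pr[I\ne\bot,\ G_I\in Z]\le\mathbf E\sum_j\mathbf 1[G_j\in Z]\,\phi^TM_j\phi=\int_Zw(G)\,\phi(G-s)^2d\gamma(G),$$
and the right side equals $\int\mathbf 1[g+s\in Z]\,\phi(g)^2d\gamma(g)$. ■

### 3.3 Proof of Theorem 1

Set
$$d=\Big\lceil\frac{160}{\epsilon^2}\Big\rceil,\qquad\beta^2=\frac{960}{(2k+3)\epsilon^2},\qquad\delta=\frac1{60},\qquad N=\big\lceil\delta^{-3}e^{6\beta^2}7^{4k}D^2\big\rceil.$$
The public coins specify a matrix $\Gamma$ with $d$ rows and independent $\mathcal N(0,1/d)$ entries, and an independent list $G_1,\dots,G_N$. Let $x'=\Gamma x$ and $y'=\Gamma y$.

1. Alice sends the state $\phi_v$, where $v=x'/\|x'\|$.
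2. If $\|y'\|>2$, Bob sends $\bot$. Otherwise he applies Lemma 9 with $s=\beta y'$ and sends the outcome $I$.
3. Alice outputs $\langle x',G_I\rangle/\beta$, or $0$ if she receives $\bot$.

The first message has $q=\lceil\log_2D\rceil=O(k\log(1/\epsilon))$ qubits. The second has $\lceil\log_2(N+1)\rceil=O(1/(k\epsilon^2)+k\log(1/\epsilon))$ bits. These are the claimed costs, after padding the first message if necessary.

Each of $\langle x',y'\rangle$, $\|x'\|^2$ and $\|y'\|^2$ is an unbiased estimate, of variance at most $2/d$, of the same quantity for $x,y$. By Chebyshev's inequality, except with probability $1/20+1/360$,
$$|\langle x',y'\rangle-\langle x,y\rangle|\le\epsilon/2\quad\text{and}\quad\|x'\|,\|y'\|\le2.$$
Fix such a $\Gamma$, and let $Z=\{G:|\langle x',G\rangle/\beta-\langle x',y'\rangle|>\epsilon/2\}$. If $g+\beta y'\in Z$, then $|\langle v,g\rangle|>\beta\epsilon/4$. By Lemma 9 and (1),
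$$\Pr[I=\bot\text{ or }G_I\in Z]\le3\delta+\frac{48}{(2k+3)\beta^2\epsilon^2}=\frac1{10}.$$
The total failure probability is less than $1/5$. ■

## 4 Lower Bounds

### 4.1 From a Protocol to a Polynomial

Fix a protocol for $GH(n,\epsilon)$ with error $1/3$, where $\epsilon\le1/100$ and $n\ge1/\epsilon^2$. Say that it accepts when it outputs $+1$. Let $\ell=2\lfloor n/3\rfloor$. We leave $\ell$ coordinates free, fix $\ell/2$ others so that $x_j=-y_j$, and fix the remaining coordinates, at most two, so that $x_j=y_j$.

Let $P(x,y)$ be the acceptance probability as a function of the free coordinates, and define the polynomial
$$F(z)=\mathbf E_{x,y}\Big[P(x,y)\prod_{j=1}^\ell(1+zx_jy_j)\Big],\tag2$$
where $x,y$ are uniform and independent. For $\rho\in[0,1]$, the value $F(\rho)$ is the acceptance probability when the free pairs $(x_j,y_j)$ are independent and have correlation $\rho$. In particular $0\le F(\rho)\le1$.

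**Claim 10** *There is a $\rho_0\in[0.38,0.62]$ with $F'(\rho_0)\ge1/(96\epsilon)$.*

**Proof** At $\rho=1/2\pm12\epsilon$, the inner product of the full inputs has variance at most $n$, and its mean is within $2$ of $\pm12\epsilon\ell$. Since $\ell\ge n/2$ and $\epsilon n\ge\sqrt n\ge100$, the mean has absolute value at least $\epsilon n+4.9\sqrt n$. By Chebyshev's inequality, the promise holds with the corresponding sign with probability at least $23/24$. Hence
$$F(\tfrac12+12\epsilon)-F(\tfrac12-12\epsilon)\ge2\cdot\tfrac23\cdot\tfrac{23}{24}-1>\tfrac14.$$
The claim follows from the mean value theorem. ■

Let $\mathcal R=\{\rho+it:\ 1/4\le\rho\le3/4,\ |t|\le1/10\}$.

**Lemma 11** *Let $1\le K\le L$, and suppose that $|F(\rho+it)|\le e^{K+Lt^2}$ on $\mathcal R$. Then $KL=\Omega(1/\epsilon^2)$.*

**Proof** Let $\eta=\frac1{10}\sqrt{K/L}$ and $f(\zeta)=F(\rho_0+\eta\zeta)$. Then $|f|\le e^{2K}$ on the closed unit disc, and $|f|\le1$ on $[-1,1]$.

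The function $\omega(\zeta)=\frac2\pi\arg\frac{1+\zeta}{1-\zeta}$ is bounded and harmonic on the upper half-disc. It equals $0$ on the open diameter and $1$ on the open arc. The maximum principle for the subharmonic function $\log|f|$ gives $\log|f|\le2K\omega$ there. The lower half-disc is symmetric.

For $|\zeta|\le1/2$ we have $|\omega(\zeta)|\le\frac4\pi\operatorname{artanh}|\zeta|\le2|\zeta|$. So $|f|\le e$ on the circle of radius $1/(4K)$, and Cauchy's estimate gives $|f'(0)|\le4eK$. Therefore $F'(\rho_0)\le40e\sqrt{KL}$. Now apply Claim 10. ■

It remains to bound $F$ on $\mathcal R$. Since $F$ is an average over the public coins, it suffices to bound it for each fixed value of the coins. We may also assume $t\ne0$.

### 4.2 Bits and Qubits

**Lemma 12** *Let $P=\sum_\tau P_\tau$ be a sum of at most $2^c$ entrywise nonnegative matrices on $\{\pm1\}^\ell\times\{\pm1\}^\ell$, each of rank at most $r$, and suppose that $P\le1$ entrywise. Then the polynomial (2) satisfies*
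$$|F(\rho+it)|\le r\,2^{16ct^2}\quad\text{on }\mathcal R.$$

**Proof** We first bound $F(is)$ for real $s$ with $0<|s|\le1$. Put $p=1+s^2$.

Fix $\tau$, and take an Auerbach basis $(u_j)$ of the span in $L_p$ of the columns $P_\tau(\cdot,y)$. Then $P_\tau(x,y)=\sum_ju_j(x)v_j(y)$ with at most $r$ terms, where $\|u_j\|_p=1$ and $|v_j(y)|\le\|P_\tau(\cdot,y)\|_p$. Let $\mu_\tau=\mathbf EP_\tau$. Since $0\le P_\tau\le1$,
$$\|v_j\|_p\le(\mathbf EP_\tau^p)^{1/p}\le\mu_\tau^{1/p}.$$
By Hölder's inequality and Theorem 7, the contribution of $P_\tau$ to $F(is)$ has absolute value
$$\Big|\sum_j\mathbf E[u_j\cdot T_{is}v_j]\Big|\le\sum_j\|u_j\|_p\,\|T_{is}v_j\|_{p'}\le r\mu_\tau^{1/p}.$$
As $\sum_\tau\mu_\tau\le1$, concavity gives
$$|F(is)|\le r\,2^{c(1-1/p)}\le r\,2^{cs^2}.\tag3$$

Now let $\rho+it\in\mathcal R$ and $s=t/(1-\rho)$, so that $|s|\le4|t|<1$. In each coordinate,
$$1+(\rho+it)x_jy_j=\rho\,(1+x_jy_j)+(1-\rho)(1+is\,x_jy_j).$$
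The factor $1+x_jy_j$ is the density of a uniformly random pair with $x_j=y_j$. Consider the random restriction that, independently with probability $\rho$, fixes each pair $(x_j,y_j)$ to a common random sign. Expanding the product shows that $F(\rho+it)$ is the expected value at $is$ of the polynomial (2) for the restricted matrix. Every restriction satisfies the hypotheses of the lemma, so (3) applies to it. ■

**Proof of Theorem 2** The protocol has at most $2^c$ leaves. By Lemma 5, we may apply Lemma 12 with $r=4^q$. Lemma 11 then applies with $K=2q+1$ and $L=K+12c$. ■

### 4.3 Unlimited Entanglement

Free entanglement removes the bound on the rank, so we need an inequality for matrix-valued functions. The scalar case of the next lemma is a case of a theorem of Liskevich and Perelmuter [13], and Kriegler [12] studied its noncommutative versions. We include a direct proof.

**Lemma 13** *Let $z=\rho+it\in\mathcal R$ with $t\ne0$, and let $p=1+64t^2$. Every matrix-valued function $B$ on $\{\pm1\}^\ell$ satisfies $\mathbf E\|T_zB\|_{S_p}^p\le\mathbf E\|B\|_{S_p}^p$.*

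**Proof** Note that $1<p<2$. Write $z=e^{-\xi(1+i\kappa)}$, where $\xi=-\ln|z|\ge1/4$ and $|\xi\kappa|=|\arg z|\le4|t|$. Then $\kappa^2\le256t^2=4(p-1)$.

The operator $T_z$ acts on one coordinate at a time, so it suffices to treat $\ell=1$. For $\xi'\in[0,\xi]$, let $X,Y$ be the two values of $T_{\exp(-\xi'(1+i\kappa))}B$. Their derivatives in $\xi'$ are $\mp(1+i\kappa)(X-Y)/2$. Hence
$$\frac d{d\xi'}\big(\|X\|_{S_p}^p+\|Y\|_{S_p}^p\big)=-\frac p2\,\mathrm{Re}[(1+i\kappa)Q],\qquad Q=\mathrm{Tr}\big[(X-Y)(J(X)-J(Y))^*\big].$$
We must show that $\mathrm{Re}[(1+i\kappa)Q]\ge0$.

Take singular value decompositions $X=\sum_js_ju_jv_j^*$ and $Y=\sum_l\tilde s_l\tilde u_l\tilde v_l^*$, and put $W_{jl}=(v_j^*\tilde v_l)(\tilde u_l^*u_j)$. Then
$$Q=\sum_js_j^p+\sum_l\tilde s_l^p-\sum_{j,l}\big(s_j\tilde s_l^{p-1}W_{jl}+\tilde s_ls_j^{p-1}\overline{W_{jl}}\big).$$
By Cauchy–Schwarz, every row sum and column sum of $(|W_{jl}|)$ is at most one. So $Q$ is a nonnegative real number plus a nonnegative combination of terms
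$$Q_0=s^p+\tilde s^p-s\tilde s^{p-1}e^{i\theta}-\tilde ss^{p-1}e^{-i\theta},\qquad s,\tilde s>0.$$
By homogeneity, take $s=e^\lambda$ and $\tilde s=e^{-\lambda}$, and put $\nu=(2-p)\lambda$. Then
$$\tfrac12\mathrm{Re}[(1+i\kappa)Q_0]=\cosh p\lambda-\big(\cos\theta\cosh\nu-\kappa\sin\theta\sinh\nu\big).$$
The square of the expression in parentheses is at most $1+(1+\kappa^2)\sinh^2\nu$. By convexity, $|\sinh\nu|\le\frac{2-p}p|\sinh p\lambda|$. Moreover,
$$(1+\kappa^2)(2-p)^2\le(2-p)^2+4(p-1)=p^2.$$
So that square is at most $\cosh^2p\lambda$, as required. ■

**Proof of Theorem 3** By symmetry, assume $a\le b$. Teleport every qubit. The parties now share a pure state $\psi$ and communicate classically, Alice sending at most $2a$ bits and Bob at most $2b$. The probability of reaching a leaf $\tau$ and accepting is
$$P_\tau(x,y)=\langle\psi|A_\tau(x)\otimes B_\tau(y)|\psi\rangle,\qquad0\preceq A_\tau(x),B_\tau(y)\preceq\mathrm{Id}.$$

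Group the leaves by the string of Alice's bits, padded with zeros to length $2a$. There are at most $4^a$ groups, each with at most $4^b$ leaves. Within a group, $\sum_\tau B_\tau(y)\preceq\mathrm{Id}$, because its leaves are mutually exclusive outcomes when Bob is run against that fixed string.

Let $\sigma$ be Bob's reduced state. The Schmidt decomposition gives $|\langle\psi|A\otimes M|\psi\rangle|\le\|\sigma^{1/2}M\sigma^{1/2}\|_{S_1}$ for every contraction $A$ and every $M$. By Hölder's inequality and $\mathrm{Tr}\,\sigma=1$, this is at most $\|\sigma^{1/(2p)}M\sigma^{1/(2p)}\|_{S_p}$.

Take $z$ and $p$ as in Lemma 13, and put $\tilde B_\tau=\sigma^{1/(2p)}B_\tau\sigma^{1/(2p)}$. The contribution of $\tau$ to $F(z)$ is $\mathbf E_x\langle\psi|A_\tau(x)\otimes T_zB_\tau(x)|\psi\rangle$. Its absolute value is at most
$$\mathbf E\|T_z\tilde B_\tau\|_{S_p}\le\big(\mathbf E\|\tilde B_\tau\|_{S_p}^p\big)^{1/p}\le\big(\mathbf E\,\mathrm{Tr}\,\sigma B_\tau\big)^{1/p}.$$
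The first step is Jensen's inequality followed by Lemma 13. The second is the Araki–Lieb–Thirring inequality together with $B_\tau^p\preceq B_\tau$.

In each group the numbers $\mathbf E\,\mathrm{Tr}\,\sigma B_\tau$ sum to at most one. By concavity,
$$|F(\rho+it)|\le4^a\cdot4^{b(1-1/p)}\le4^a\cdot4^{64bt^2}.$$
Lemma 11 applies with $K=2a+1$ and $L=K+90b=O(b+1)$. ■

## 5 Reduction to Distinct Elements

**Corollary 14** *Let $\epsilon\le1/400$ and $m\ge1/\epsilon^2$.*

1. *For every integer $k\ge1$, there is a public-coin protocol that $\epsilon$-approximates $F_0$ in which Alice sends $q=O(k\log(1/\epsilon))$ qubits and Bob replies with $O(1/(k\epsilon^2)+q+\log\log m)$ bits.*
2. *The bounds of Theorems 2 and 3, in their respective models, hold for every protocol that $\epsilon$-approximates $F_0$.*
3. *Suppose a streaming algorithm $\epsilon$-approximates $F_0$ in $p$ passes, with a memory of $s$ bits and $q$ qubits. Then $p\,(pq+1)(s+q+1)=\Omega(1/\epsilon^2)$.*

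**Proof** For the first part, let $x,y$ be the normalized characteristic vectors of $A,B$. An empty set is represented by an arbitrary unit vector. Then
$$F_0=|A|+|B|-\sqrt{|A||B|}\,\langle x,y\rangle.$$
Run Theorem 1 with accuracy $\epsilon/3$, and clip the estimate to $[0,1]$. Bob also sends $|B|$ to within a factor $1+\epsilon/3$, which takes $O(\log\log m+\log(1/\epsilon))$ bits. Alice substitutes these estimates into the formula. Since $|A|,|B|\le F_0$, each of the three substitutions changes its value by at most $\epsilon F_0/3$.

For the second part, let $n=\lceil1/(4\epsilon)^2\rceil$, and let $x,y$ be an instance of $GH(n,4\epsilon)$. The sets $A=\{(j,x_j)\}$ and $B=\{(j,y_j)\}$ lie in a universe of size $2n\le m$, and $F_0=(3n-\langle x,y\rangle)/2$. We have
$$(1+\epsilon)(3-4\epsilon)<3<(1-\epsilon)(3+4\epsilon),$$
so comparing the estimate with $3n/2$ decides the instance.

For the third part, run the algorithm on $A$ followed by $B$. Its memory changes hands $2p-1$ times, and the second part applies. ■

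## 6 Conclusions

We have determined, up to a factor $\log(1/\epsilon)$, how bits trade against qubits in the Gap-Hamming problem and in the dependence on $\epsilon$ of two-party distinct counting. Theorem 1 applies equally to any partial function that is the sign of an inner product of unit vectors with margin $\epsilon$.

The logarithm cannot be removed entirely for protocols shaped like ours. Suppose a protocol for $GH(n,\epsilon)$ has error $1/4$ and no prior entanglement, and that only its first message is quantum. Alice can draw a pure state from her mixture and describe it to within trace distance $1/12$ using $O(2^q)$ bits. Theorem 2 then gives $c+2^q=\Omega(1/\epsilon^2)$. So nothing is saved asymptotically until $q\ge2\log_2(1/\epsilon)-O(1)$. We do not know the correct logarithmic factor for larger $q$.

Two further questions remain. First, Bob's measurement is defined by an exponentially long list, and we have no efficient implementation of it. Second, it depends on all $\Theta(1/\epsilon^2)$ coordinates of his projected input, so our protocol does not give a small-space streaming algorithm. Whether the streaming bound in Corollary 14 can be attained for $q\ll s$ is open.

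## References

[1] S. Arunachalam and U. Girish. Trade-offs between entanglement and communication. arXiv:2306.01233, 2023.

[2] W. Beckner. Inequalities in Fourier analysis. *Annals of Mathematics*, 102:159–182, 1975.

[3] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[4] G. Brassard, P. Høyer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 305:53–74, 2002. For the simulation of quantum queries by communication, see [18].

[5] C. M. Caves. Quantum-mechanical noise in an interferometer. *Physical Review D*, 23:1693–1708, 1981.

[6] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 41(5):1299–1317, 2012.

[7] R. O'Donnell. *Analysis of Boolean Functions*, Chapters 9 and 11. Cambridge University Press, 2014.

[8] U. Girish, M. Sinha, A. Tal, and K. Wu. Fourier growth of communication protocols for XOR functions. In *FOCS*, 2023.

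[9] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

[10] P. Indyk and D. Woodruff. Tight lower bounds for the distinct elements problem. In *FOCS*, 2003.

[11] I. Kremer. Quantum communication. Master's thesis, Hebrew University of Jerusalem, 1995.

[12] C. Kriegler. Analyticity angle for non-commutative diffusion semigroups. *Journal of the London Mathematical Society*, 83, 2011.

[13] V. A. Liskevich and M. A. Perelmuter. Analyticity of submarkovian semigroups. *Proceedings of the American Mathematical Society*, 123:1097–1104, 1995.

[14] A. Montanaro. The quantum complexity of approximating the frequency moments. arXiv:1505.00113, 2015.

[15] K. Oshio, K. Wada, and N. Yamamoto. Near-Heisenberg-limited parallel amplitude estimation with logarithmic depth circuit. Preprint, 2025.

[16] A. A. Sherstov. The communication complexity of gap Hamming distance. *Theory of Computing*, 8:197–208, 2012.

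[17] T. Vidick. A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the Gap-Hamming-Distance problem. *Chicago Journal of Theoretical Computer Science*, 2012.

[18] H. Buhrman, R. Cleve, and A. Wigderson. Quantum vs. classical communication and computation. In *STOC*, 1998.

[19] A. Winter. "Extrinsic" and "intrinsic" data in quantum measurements: asymptotic convex decomposition of positive operator valued measures. *Communications in Mathematical Physics*, 244:157–185, 2004.

[20] D. Woodruff. Optimal space lower bounds for all frequency moments. In *SODA*, 2004.

[21] X. Wu, G. Yang, and P. Yao. A lifting theorem for hybrid classical-quantum communication complexity. Preprint, 2025.

[22] A. C.-C. Yao. Quantum circuit complexity. In *FOCS*, 1993.

[23] P. Yao and Y. Zhou. Information potential: a variational approach to quantum information complexity. arXiv:2609.39328, 2026.
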